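# THE VALUE OF SIDE INFORMATION AT THE ENCODER IN COMPRESSIVE SENSING: OPTIMAL DESIGNS AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many measurements Compressive Sensing (CS) needs when side information is known at both the encoder and the decoder, and both may be chosen freely. The signal has about $k$ nonzero entries out of $n$, bounded away from zero. White Gaussian noise is added before acquisition, at a fixed signal-to-noise ratio. The support must be found with $o(k)$ errors as $k\to\infty$ and $L=\ln(n/k)\to\infty$, with no limit on computation.

We prove that any successful design with $m$ rows can be replaced by a Gaussian design with diagonal covariance and $(1+o(1))(m+6k)$ rows. This holds for memoryless side information of any quality and, for signals with independent entries, for side information of any form carrying $o(kL)$ nats. For memoryless side information and entries of unit modulus, we give the threshold explicitly, up to $O(k)$ rows. For i.i.d. signals with unit-modulus nonzero entries, we also find the exact first-order value of $b=o(L)$ nats of optimally chosen side information per nonzero entry. At the decoder alone they save nothing. At both ends they reduce the number of measurements from order $kL$ to $(1+o(1))kL/b$ when $b\to\infty$.

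***Index Terms*—** Compressive Sensing, side information, measurement design, noise folding, total correlation

## 1. INTRODUCTION

A sensing system often knows something about a signal before measuring it, from an earlier scan, a previous frame or a neighbouring sensor. The decoder can use such side information (SI) to choose among candidate signals. An encoder that has it can also choose what to measure.

The first use is well understood for i.i.d. Gaussian matrices, both for convex decoders [2] and for optimal ones [3]. Gaussian mixture models are treated in [4]. Song, Mota, Deligiannis and Rodrigues [1] took up the second use. They drew the rows of the matrix from a Gaussian law whose diagonal covariance depends on the SI, and showed that this lowers their measurement bound for $\ell_1$-$\ell_1$ minimization. That work concerns one family of matrices, one decoder and one kind of SI, and it leaves two basic questions open. Would a matrix outside this family do better? And how much can SI at the encoder be worth?

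We answer both for approximate support recovery under noise folding. Theorem 1 shows that diagonal Gaussian designs are first-order optimal among all matrices, up to $O(k)$ rows, unless the signal entries are strongly dependent given the SI. Theorem 2 computes the threshold for memoryless SI and entries of unit modulus. Theorem 3 optimizes over the SI itself, under a budget of $o(k\ln(n/k))$ nats of mutual information. The main difficulty is that general SI, such as hashes or relations between entries, correlates the entries, and a matrix could add correlated entries coherently. Lemma 1 bounds what any matrix can gain in this way.

**Problem statement.** Let $\mathbf x\in\mathbb R^n$ be a random signal with support $S$, and let $\mathbf w$ be any random object jointly distributed with it. A *design* is a possibly random matrix $\mathbf A\in\mathbb R^{m\times n}$ chosen from $\mathbf w$. The decoder sees $\mathbf w$, $\mathbf A$ and

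$$\mathbf y=\mathbf A(\mathbf x+\mathbf z),\qquad \mathbf z\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_n),$$

where $\mathbf z$ is independent of $(\mathbf x,\mathbf w,\mathbf A)$. This is the noise folding model [5], in which $\mathbf z$ can also represent the tail of a compressible signal. Put $k=\mathbb E|S|$, $p=k/n$ and $L=\ln(1/p)$. Throughout, we consider sequences of problems such that

$$k\to\infty,\quad L\to\infty,\quad \operatorname{Var}|S|=o(k^2),\quad |x_j|\ge1\ \text{ on } S,\quad \sigma^2=p/\rho, \tag{1}$$

with $\rho>0$ fixed. A design is *reliable* if some decoder outputs a set $\hat S$ with $\mathbb E|S\triangle\hat S|=o(k)$. Logarithms are natural.

## 2. BACKGROUND

In [1], each row of $\mathbf A$ has variance $1$ on the support of $\mathbf w$ and variance $\varepsilon\le1$ elsewhere. The model there is noiseless. Rescaling the columns turns that design into a reweighting of the decoder, so its gain is tied to the decoder used. With unrestricted decoders the question becomes substantial once noise is present, which is why we include it.

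Without SI, support recovery behaves like communication over a Gaussian multiple-access channel [6, 7]. This suggests the threshold $2kL/\ln(1+\rho)$ for entries of unit modulus, which our theorems include as a special case. Unequal powers for such channels are classical. Our weights follow the greedy allocation of Tse and Hanly [8] and resemble the exponential allocation of sparse superposition codes [9].

The closest results on general prior knowledge come from adaptive sensing. Indyk, Price and Woodruff [10] observed that shrinking a candidate set raises the signal-to-noise ratio. Price and Woodruff [11] proved, for $k=1$, that one measurement yields $O(1+b)$ nats once $b$ nats are known. Kamath and Price [12] extended this to larger $k$, with a logarithmic loss that confines their lower bound to small $k$. These bounds hold up to unspecified constants. To our knowledge, neither the sharp threshold over all designs nor the optimality of diagonal designs was known.

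We measure dependence by the conditional total correlation

$$C:=\mathbb E\,D\Big(P_{\mathbf x|\mathbf w}\,\Big\|\,\prod_jP_{x_j|\mathbf w}\Big).$$

We call the SI *memoryless* if the pairs $(x_j,w_j)$ are independent; then $C=0$. If the entries of $\mathbf x$ are independent, then for every $\mathbf w$,

$$C=I(\mathbf x;\mathbf w)-\sum_jI(x_j;\mathbf w)\le I(\mathbf x;\mathbf w). \tag{2}$$

We use two published facts.

**Fact 1** ([13]). *Let $\mathbb E\|\mathbf Y\|^2<\infty$ and $\mathbf U_\tau=\sqrt\tau\,\mathbf Y+\mathbf g$, with $\mathbf g$ an independent standard Gaussian vector. Then $\mathrm{mmse}(\tau):=\mathbb E\|\mathbf Y-\mathbb E[\mathbf Y|\mathbf U_\tau]\|^2$ is nonincreasing, and $I(\mathbf Y;\mathbf U_\tau)=\frac12\int_0^\tau\mathrm{mmse}$.*

**Fact 2** ([14]). *For $u>0$, $\mathbb P(\chi^2_N\le N-2\sqrt{Nu})\le e^{-u}$.*

## 3. OPTIMAL SIDE INFORMATION AIDED CS SYSTEMS

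We describe the system in §3.1, state the results in §3.2, and prove them in §3.3–§3.5.

### 3.1. Measurement Design and Reconstruction

Let $p_j=\mathbb P(x_j\ne0\mid\mathbf w)$, $\ell_j=\ln(1/p_j)$ and $k_w=\sum_jp_j$. *Weights* are nonnegative numbers $d_1,\dots,d_n$ that depend on $\mathbf w$ and sum to one. For $T\subseteq[n]$, write

$$\ell(T)=\sum_{j\in T}\ell_j,\qquad d(T)=\sum_{j\in T}d_jx_j^2 .$$

Since $p_j\ln(p/p_j)\le p/e$, the variable $X:=\sum_{j\in S}(\ell_j-L)_+$ satisfies

$$\mathbb EX\le k/e,\qquad \ell(T)\le L|T|+X\quad\text{for all }T\subseteq S. \tag{3}$$

Given weights $\mathbf d$, we regularize them as

$$d_j'=\min\Big\{\Big(1-\frac1L\Big)d_j+\frac{p_j}{Lk_w},\ \frac1{kL}\Big\}+\frac cn, \tag{4}$$

where $c\in[0,1]$ makes the sum equal to one and $0/0=0$. Then $d'_j\le2/(kL)$. The associated *diagonal Gaussian design* has $M$ independent rows drawn from $\mathcal N(\mathbf 0,\operatorname{diag}(\mathbf d'))$.

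Let $R(S')$ be the squared distance from $\mathbf y$ to the span of the columns indexed by $S'$. For a small $\eta>0$, the decoder solves

$$\underset{S'\subseteq\{j:\,p_j>0\}}{\text{minimize}}\ \ \ell(S')\qquad\text{subject to}\quad |S'|\le(1+\eta)k,\quad R(S')\le(1+\eta)M\sigma^2 . \tag{5}$$

It outputs $\emptyset$ if no set is feasible.

### 3.2. Theoretical Bounds

For real $m\ge1$, define the *deficit*

$$\Delta_m(\mathbf d):=\max_{T\subseteq S}\Big\{\ell(T)-\frac m2\ln\Big(1+\frac{d(T)}{\sigma^2}\Big)\Big\}\ \ge0 .$$

It compares the information needed to locate a group of entries with the capacity available to that group.

**Theorem 1** (Diagonal Gaussian designs are optimal). *Assume (1) and fix $\gamma\in(0,1]$.*

*(a) If $C=o(kL)$ and some design with $m$ rows is reliable, then there are weights with $\mathbb E\Delta_{(1+\gamma)m}(\mathbf d)=o(kL)$.*

*(b) If $m=O(kL)$ and $\mathbb E\Delta_m(\mathbf d)=o(kL)$, then the diagonal Gaussian design (4) with $\lceil(1+\gamma)m+6k\rceil$ rows is reliable.*

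*Consequently, if $C=o(kL)$, every reliable design with $m$ rows can be replaced by a reliable diagonal Gaussian design with $(1+o(1))(m+6k)$ rows.*

**Remark 1.** The condition $m=O(kL)$ is no restriction. Take $d_j=1/n$ and $m=2kL/\ln(1+\rho)$. By concavity, $\frac m2\ln(1+\rho|T|/k)\ge L\min\{|T|,k\}$. Then (3) gives $\Delta_m\le X+L(|S|-k)_+$, whose mean is $o(kL)$. The last sentence of Theorem 1 follows from this, (a) and (b), on letting $\gamma\to0$ slowly.

**Remark 2.** Some condition on $C$ is necessary. Let there be no SI, and let $x_{2i-1}=x_{2i}$ be i.i.d. Bernoulli$(p)$ over $i$. Averaging each pair halves $n$ and $k$ and doubles $\rho$, so $(1+o(1))kL/\ln(1+2\rho)$ rows suffice. For a diagonal Gaussian design, sign symmetry makes the expected projector onto the row space diagonal. Each row then yields at most $\frac12\ln(1+\rho)$ nats, so $(1-o(1))kL/\ln(1+\rho)$ rows are needed.

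To compute the threshold, define

$$\Phi(\xi):=\mathbb E\sum_jp_j\ell_j\,\mathbf 1\{p_j\le\xi\}.$$

For $\delta>0$, let $m_\delta(\rho)$ be the solution $m$ of

$$\int_0^\infty\Big[\exp\Big(\frac2m\big(\Phi(\xi)-\delta kL\big)_+\Big)-1\Big]\frac{d\xi}{\xi^2}=\frac\rho p . \tag{6}$$

The integral is finite and decreasing in $m$. If it vanishes identically, set $m_\delta=0$. The offset $\delta kL$ accounts for the few entries that the decoder may miss.

**Theorem 2** (The threshold). *Assume (1), let $|x_j|\le K$ for a constant $K$, and fix $\gamma\in(0,1]$.*

*(a) If $C=o(kL)$, every reliable design with $m$ rows satisfies $(1+\gamma)m\ge m_\delta(K^2\rho)$ for each fixed $\delta>0$ and all large $n$.*

*(b) Let the SI be memoryless and $1\le m=O(kL)$. If $m\ge m_\delta(\rho)$ for each fixed $\delta>0$ and all large $n$, then a diagonal Gaussian design with $\lceil(1+\gamma)m+6k\rceil$ rows is reliable.*

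For $K=1$ the two parts match, up to the factor $1+\gamma$ and $O(k)$ rows.

Finally, we optimize over the SI. For $\lambda>0$, let

$$B_\rho(\lambda):=\sup_{c\ge0}\int_0^1\ln\frac{\lambda e^{\lambda u}+c}{\rho+c}\,du .$$

We show in §3.5 that $B_\rho$ increases continuously and strictly from $0$ to $\infty$ on $[\ln(1+\rho),\infty)$. Let $\lambda_\rho(b)$ be its inverse on that interval.

**Theorem 3** (The value of side information). *Assume (1), let the entries of $\mathbf x$ be i.i.d. with $|x_j|\le K$ for a constant $K$, and let $0\le b=o(L)$.*

*(a) For every $\mathbf w$ with $I(\mathbf x;\mathbf w)\le kb$, every reliable design has $m\ge(2-o(1))\,kL/\lambda_{K^2\rho}(b)$.*

*(b) There is a memoryless $\mathbf w$ with $I(\mathbf x;\mathbf w)\le kb$ for which a diagonal Gaussian design with $(2+o(1))\,kL/\lambda_\rho(b)$ rows is reliable.*

*(c) If $I(\mathbf x;\mathbf w)\le kb$ and $\mathbf A$ is independent of $\mathbf w$, reliability requires $m\ge(2-o(1))\,kL/\ln(1+K^2\rho)$.*

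**Remark 3.** For $K=1$, parts (a) and (b) match. If also $b\ge(\sqrt\rho-\ln\rho)/2$, the optimal number of measurements is

$$m^\star=(1+o(1))\,\frac{k\ln(n/k)}{W(\rho e^b/2)}, \tag{7}$$

where $W$ is the Lambert function. For any fixed $K$ and $\rho$, and $1\ll b\ll L$,

$$m^\star=(1+o(1))\,\frac{k\ln(n/k)}{b}.$$

For $K=1$, the bound in (c) equals the threshold without SI. So SI that is a vanishing fraction of the signal's entropy is worthless to first order at the decoder, but can save an unbounded factor once the encoder has it too.

### 3.3. Proof of Theorem 1(a)

**Bounding the coherent gain.** The first step is an inequality for arbitrary random vectors. It is in the spirit of the entropy-efficient decompositions of [15, 16], where a weak Gaussian observation removes correlations. Here a random partition of the coordinates charges the cost of that observation to the total correlation, with no dependence on the dimension.

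**Lemma 1.** *Let $\mathbf s\in\mathbb R^n$ be a random vector with total correlation $C_s=D(P_{\mathbf s}\|\prod_jP_{s_j})$. Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^m$, $\mathbf Y=\sum_j\mathbf a_js_j$ and $V=\mathbb E\sum_j\|\mathbf a_j\|^2s_j^2<\infty$. For an independent standard Gaussian vector $\mathbf g$ and every integer $q\ge2$,*

$$I(\mathbf s;\mathbf Y+\sigma\mathbf g)\le\frac m2\ln\Big(1+\frac{q+1}{q-1}\cdot\frac V{m\sigma^2}\Big)+q(q+1)\,C_s .$$

*Proof.* If $C_s=0$, then $\mathbb E\|\mathbf Y-\mathbb E\mathbf Y\|^2\le V$, and the Gaussian maximum-entropy bound gives the claim. The cases $V=0$ and $C_s=\infty$ are trivial, so we exclude them too.

Let $\mathbf U=\sqrt\tau\,\mathbf Y+\mathbf g'$, with $\mathbf g'$ an independent copy of $\mathbf g$. Fix a partition of $[n]$ into blocks $B_1,\dots,B_q$. Write $\mathbf s_i$ and $\mathbf s_{-i}$ for the coordinates inside and outside $B_i$, and $\mathbf Y_i$ and $\mathbf Y_{-i}$ for their contributions to $\mathbf Y$. By the chain rule,

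$$I(\mathbf s;\mathbf U)\le\sum_iI(\mathbf s_i;\mathbf U,\mathbf s_{-i})=\sum_i\big[I(\mathbf s_i;\mathbf s_{-i})+I(\mathbf s_i;\mathbf U\mid\mathbf s_{-i})\big].$$

Each $I(\mathbf s_i;\mathbf s_{-i})$ is at most $C_s$. Given $\mathbf s_{-i}$, we can predict $\mathbf Y_i$ by $\mathbf Y_{-i}/(q-1)$, so

$$I(\mathbf s_i;\mathbf U\mid\mathbf s_{-i})\le\frac\tau2\,\mathbb E\big\|\mathbf Y_i-\mathbf Y_{-i}/(q-1)\big\|^2 .$$

Now assign each coordinate to a uniformly random block, independently. The vector inside the norm is $\sum_j\zeta_j\mathbf a_js_j$, where the $\zeta_j$ are independent and centred, with variance $1/(q-1)$. Averaging over the partition removes all cross terms and gives

$$I(\mathbf s;\mathbf U)\le qC_s+\frac\tau2\cdot\frac{qV}{q-1}.$$

By Fact 1, $\frac\tau2\mathrm{mmse}(\tau)\le I(\mathbf s;\mathbf U)$. The choice $\tau=2q(q-1)C_s/V$ therefore yields

$$I(\mathbf s;\mathbf U)\le q(q+1)C_s,\qquad\mathrm{mmse}(\tau)\le\frac{q+1}{q-1}V .$$

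Finally, $I(\mathbf s;\mathbf Y+\sigma\mathbf g)\le I(\mathbf s;\mathbf U)+I(\mathbf s;\mathbf Y+\sigma\mathbf g\mid\mathbf U)$. By the maximum-entropy bound, the last term is at most $\frac m2\ln(1+\mathrm{mmse}(\tau)/(m\sigma^2))$. ∎

**Reductions.** We fix the private randomness of the design at a value whose expected error is at most the average, so that $\mathbf A$ is a function of $\mathbf w$. Row operations and extra rows lose nothing, and $\Delta_m$ is nonincreasing in $m$. Hence we may assume that $m\le n$ and that the rows are orthonormal. Then $\mathbf y=\mathbf A\mathbf x+\sigma\mathbf g$, and the columns $\mathbf a_j$ define weights

$$d_j=\|\mathbf a_j\|^2/m .$$

If the expected number of errors is $\alpha k$ with $\alpha\to0$, then Fano's inequality, applied to each coordinate, gives

$$H(S\mid\mathbf y,\mathbf w)\le\alpha k\big(L+1+\ln(1/\alpha)\big)=o(kL). \tag{8}$$

Choose $q$ with $\frac{q+1}{q-1}\le1+\gamma$. Put $f(v)=\frac{(1+\gamma)m}2\ln(1+v/\sigma^2)$ and $\Delta=\Delta_{(1+\gamma)m}(\mathbf d)$.

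**Describing the worst group cheaply.** Let $T^\star$ attain $\Delta$. Define

$$N=\lceil f(d(T^\star))\rceil,\quad v_N=f^{-1}(N),\quad\beta=f'(v_N),\quad T=\{j\in S:\ell_j\ge\beta d_jx_j^2\}.$$

The set $T$ maximizes $\ell(\cdot)-\beta d(\cdot)$ over subsets of $S$. Since $f$ is concave and $v_N\ge d(T^\star)$,

$$\ell(T)-f(d(T))\ge\ell(T)-\beta d(T)-N+\beta v_N\ge\ell(T^\star)-N\ge\Delta-1 .$$

With $N'=\lceil f(d(T))\rceil$, we obtain

$$\ell(T)-N'\ge\Delta-2. \tag{9}$$

Both $N$ and $N'$ are integers in $[0,\ell(S)+2]$. By (3), the pair $J=(N,N')$ has entropy $O(\ln(kL))$.

Let $\pi=\prod_jP_{x_j|\mathbf w}$ and $D_J=D(P_{\mathbf x|\mathbf w,J}\|\pi)$. Then

$$\mathbb ED_J=C+I(\mathbf x;J\mid\mathbf w)=o(kL). \tag{10}$$

**Bounding the deficit.** Condition on $(\mathbf w,J)$, which fixes $\beta$. Then

$$t_j=\mathbf 1\{j\in T\},\qquad s_j=t_jx_j,\qquad r_j=x_j-s_j$$

are fixed functions of $x_j$. Under $\pi$, the pairs $(t_j,r_j)$ are independent, and $\pi(t_j=1\mid r_j=0)\le p_j$. Hence $-\ln\pi(\mathbf t\mid\mathbf r)\ge\ell(T)$. Data processing and the chain rule give $D_J\ge\mathbb E[-\ln\pi(\mathbf t\mid\mathbf r)]-H(\mathbf t\mid\mathbf r)$, so

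$$H(\mathbf t\mid\mathbf r)\ge\mathbb E\ell(T)-D_J. \tag{11}$$

Next, $\mathbf y-\mathbf A\mathbf r=\mathbf A\mathbf s+\sigma\mathbf g$. As conditioning reduces differential entropy,

$$I(\mathbf t;\mathbf y\mid\mathbf r)\le h(\mathbf A\mathbf s+\sigma\mathbf g)-h(\sigma\mathbf g)=I(\mathbf s;\mathbf A\mathbf s+\sigma\mathbf g).$$

We apply Lemma 1. Here $C_s\le D_J$ by data processing, and $V=m\,\mathbb Ed(T)\le mf^{-1}(N')$. Using $\ln(1+(1+\gamma)u)\le(1+\gamma)\ln(1+u)$, we get

$$I(\mathbf t;\mathbf y\mid\mathbf r)\le N'+q(q+1)D_J. \tag{12}$$

Given $\mathbf r$, the vector $\mathbf t$ and the set $S$ determine each other. Subtract (12) from (11), average over $(\mathbf w,J)$, and use (9):

$$H(S\mid\mathbf y,\mathbf w)\ge H(\mathbf t\mid\mathbf y,\mathbf r,\mathbf w,J)\ge\mathbb E\Delta-2-(q^2+q+1)\,\mathbb ED_J .$$

By (8) and (10), $\mathbb E\Delta=o(kL)$. ∎

### 3.4. Proof of Theorem 1(b)

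Let $M=\lceil(1+\gamma)m+6k\rceil=O(kL)$, and write $\mathbf A=\mathbf G\operatorname{diag}(\mathbf d')^{1/2}$ with $\mathbf G$ standard Gaussian. Fix $\alpha\in(0,1)$ and put $c_0=\gamma\alpha/32$. Fix $\eta>0$ such that $\eta\le c_0/6$ and $6\eta M\le c_0kL$ for all large $n$.

**Typical signals.** With probability $1-o(1)$, the following hold:

1. $\big||S|-k\big|\le\eta k$ and $k_w\le2k$.
2. $X\le\eta kL$ and $\Delta_m(\mathbf d)\le\eta kL$.
3. $|\sum_jd'_jz_j^2-\sigma^2|\le\eta^3\sigma^2$, and $\sum_{j\in E}d_j'z_j^2\le\eta^3\sigma^2$ for every $E$ with $|E|\le4k$.

The first two items and the first half of the third follow from the inequalities of Chebyshev and Markov, using $d'_j\le2/(kL)$. For the second half, note that

$$\sum_{j\in E}d'_jz_j^2\le\frac{8\sigma^2}{\sqrt L}+\sum_jd'_jz_j^2\,\mathbf 1\{z_j^2>\sigma^2\sqrt L\},$$

and the last sum has mean $o(\sigma^2)$. We now fix such a triple $(\mathbf x,\mathbf w,\mathbf z)$, so that only $\mathbf G$ is random.

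**A margin for large groups.** We claim that, for large $n$, every $T\subseteq S$ with $|T|\ge\alpha k$ satisfies

$$\Gamma(T):=(1-\eta)\frac{M-2k}2\ln\Big(1+\frac{d'(T)}{\sigma^2}\Big)\ge\ell(T)+c_0kL. \tag{13}$$

Call $j$ *strong* if $d'_j\ge e^{-L/4}/(2kL)$.

If $T$ has at least $c_0k/2$ strong indices, then $d'(T)/\sigma^2\ge e^{0.7L}$. Since $M-2k\ge4k$, we get $\Gamma(T)\ge1.3kL$. As $\ell(T)\le(1+2\eta)kL$, (13) follows.

Otherwise, let $T_0$ be the set of indices in $T$ that are not strong, so $|T_0|\ge\alpha k/2$. By (4), these indices satisfy $d'_j\ge(1-1/L)d_j$ and $\ell_j>L/4$. Therefore

$$\ell(T_0)\ge\alpha kL/8,\qquad\ell(T)\le\ell(T_0)+(c_0/2+\eta)kL .$$

The bound on the deficit gives $\Gamma(T)\ge(1+\gamma/2)(\ell(T_0)-\eta kL)$. Thus $\Gamma(T)-\ell(T)\ge(2c_0-c_0/2-3\eta)kL\ge c_0kL$, which proves (13).

**Typical matrices.** Put $e(S')=\sum_{j\notin S'}d'_j(x_j+z_j)^2$. For each fixed $S'$, the residual $R(S')$ is distributed as $e(S')\chi^2_{M-|S'|}$. Hence $S$ is feasible in (5) with probability $1-o(1)$.

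Let $M_-=(M-2k-2\sqrt{2kM})_+$. By Fact 2 and a union bound, with probability at least $1-2^{2k}e^{-2k}$,

$$R(U)\ge M_-\,e(U)\qquad\text{for all }U\subseteq S. \tag{14}$$

**One competitor.** Fix a candidate $S'$ with $|S'|\le(1+\eta)k$. Write $U=S\cap S'$, $T=S\setminus S'$, $F=S'\setminus S$ and $e'=e(S')$. Item 3 and the inequality $(x+z)^2\ge(1-\eta)x^2-z^2/\eta$ give

$$e'\ge(1-\eta)(\sigma^2+d'(T)),\qquad e_F:=\sum_{j\in F}d'_jz_j^2\le\frac{\eta e'}{1+1/\eta}. \tag{15}$$

Modulo the columns in $U$, we have $\mathbf y=\sqrt{e'}\,\mathbf g_1+\sqrt{e_F}\,\mathbf g_2$. Here $\mathbf g_1$ is standard Gaussian and independent of the columns in $S'$. The vector $\mathbf g_2$ is standard Gaussian and is a combination of the columns in $F$. (If $e_F=0$, take $\mathbf g_2$ independent of everything else.)

Let $Q_1$ be the squared norm of the component of $\mathbf g_1$ orthogonal to the columns in $S'$. Let $Q_2$ be the squared norm of its component in their span that is orthogonal to the columns in $U$. Let $Q_3=\|\mathbf g_2\|^2$. These are independent chi-squared variables with $M-|S'|$, $|F|$ and $M$ degrees of freedom. By (15),

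$$R(S')=e'Q_1,\qquad R(U)\le e'\big[Q_1+(1+\eta)Q_2+\eta Q_3\big].$$

Suppose that $S'$ is feasible and (14) holds. Since $e(U)\ge e'$, both brackets in

$$Z=\tfrac12\Big[(1+\eta)M-\frac{e'}{\sigma^2}Q_1\Big]+\tfrac{1-2\eta}2\big[Q_1+(1+\eta)Q_2+\eta Q_3-M_-\big]$$

are nonnegative. The probability of this event is therefore at most

$$\mathbb Ee^Z\le\Big(\frac{e'}{\sigma^2}+2\eta\Big)^{-(M-|S'|)/2}\eta^{-k}(1-\eta)^{-M/2}\exp\Big(\tfrac32\eta M+k+\sqrt{2kM}\Big).$$

By (15), $e'/\sigma^2+2\eta\ge(1+d'(T)/\sigma^2)^{1-\eta}$. Hence

$$\mathbb Ee^Z\le\exp\big(-\Gamma(T)+3\eta M+o(kL)\big), \tag{16}$$

uniformly in $S'$.

**All competitors.** When $S$ is feasible, the output of (5) satisfies $\ell(F)\le\ell(T)$. Since $\sum_Fe^{-\ell(F)}\le\prod_j(1+p_j)\le e^{2k}$, each $T$ admits at most $e^{\ell(T)+2k}$ such sets $F$. There are at most $2^{2k}$ sets $T$. By (13) and (16), the probability of an output with $|T|\ge\alpha k$ is at most

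$$o(1)+\exp\big(-c_0kL+3\eta M+o(kL)\big)=o(1).$$

Otherwise $|F|=|S'|-|S|+|T|\le(2\eta+\alpha)k$. The number of errors never exceeds $|S|+2k$, so $\limsup\mathbb E|S\triangle\hat S|/k\le2\alpha+2\eta$. Letting $\alpha$ and $\eta$ tend to zero slowly completes the proof. ∎

### 3.5. Proofs of Theorems 2 and 3

**Theorem 2(a).** Take the weights from Theorem 1(a), and put $m_1=(1+\gamma)m$ and $T_\xi=\{j\in S:p_j\le\xi\}$. Then $\mathbb E\ell(T_\xi)=\Phi(\xi)$. For large $n$ the mean deficit is at most $\delta kL$, and Jensen's inequality gives, for every $\xi$,

$$\exp\Big(\frac2{m_1}(\Phi(\xi)-\delta kL)_+\Big)-1\le\frac{\mathbb Ed(T_\xi)}{\sigma^2}\le\frac{K^2}{\sigma^2}\,\mathbb E\sum_jd_jp_j\mathbf 1\{p_j\le\xi\}.$$

Integrate against $d\xi/\xi^2$. Since $\int_{p_j}^\infty d\xi/\xi^2=1/p_j$, the right side integrates to at most $K^2\rho/p$. ∎

**Theorem 2(b).** Fix $\delta>0$ and define the convex function

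$$P(h)=\sigma^2\big[\exp\big(2(h-2\delta kL)_+/m\big)-1\big].$$

Number the coordinates with $0<p_j<1$ in increasing order of $p_j$; the others contribute nothing to $\ell(S)$. Put $h_j=\sum_{i\le j}p_i\ell_i$ and

$$d_j=\frac{P(h_j)-P(h_{j-1})}{p_j}. \tag{17}$$

*The weights are admissible.* Let $\Phi_w(\xi)=\sum_jp_j\ell_j\mathbf 1\{p_j\le\xi\}$. Then $\sum_jd_j=\int_0^\infty P(\Phi_w(\xi))\,d\xi/\xi^2$.

As in (3), $\mathbb E\sum_jp_j\ell_j^2=O(kL^2)$. So $\Phi_w(\xi)$ is a sum of independent terms with mean $\Phi(\xi)$ and variance $O(kL^2)$. Both functions are monotone, and $\Phi=O(kL)$. Chebyshev's inequality at $O(1/\delta)$ quantile points and their left limits shows that $\Phi_w\le\Phi+\delta kL$ everywhere, with probability $1-o(1)$.

On this event, $m\ge m_\delta(\rho)$ gives $\sum_jd_j\le1$, and we distribute any remaining weight arbitrarily. Off this event we use uniform weights. There $\Delta_m\le L|S|+X$, which contributes $o(kL)$ to the mean.

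*The deficit is small.* Let $\omega=\max_{j\ge0}\sum_{i\le j}(\mathbf 1\{i\in S\}-p_i)\ell_i$. Doob's inequality, conditionally on $\mathbf w$, gives $\mathbb E\omega=O(\sqrt k\,L)$.

The ratios $c_j=d_j/\ell_j$ from (17) are slopes of successive chords of $P$, so they are nondecreasing. Put $c_0=0$. For $T\subseteq S$ and $h=\ell(T)-\omega$, summation by parts gives

$$d(T)\ge\sum_j(c_j-c_{j-1})\,\ell\big(T\cap\{i:i\ge j\}\big)\ge\sum_j(c_j-c_{j-1})(h-h_{j-1})_+\ge P(h).$$

The last step holds because the third expression is the piecewise linear interpolant of $P$, and $h$ is at most the last knot. Hence $\Delta_m\le2\delta kL+\omega$. Let $\delta\to0$ slowly and apply Theorem 1(b). ∎

**The function $B_\rho$.** Suppose that a function $t$ on $(0,1)$ satisfies

$$\int_0^1e^{-t(u)}du\le1,\qquad\int_0^1\lambda e^{\lambda u}e^{-t(u)}du\le\rho. \tag{18}$$

Add $c$ times the first inequality to the second and apply Jensen's inequality. This gives

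$$\int_0^1t(u)\,du\ge B_\rho(\lambda). \tag{19}$$

If $\lambda\le\ln(1+\rho)$, then $t=0$ satisfies (18). Together with the limit $c\to\infty$, this shows $B_\rho(\lambda)=0$.

If $\lambda>\ln(1+\rho)$, the integral defining $B_\rho$ is positive for large $c$ and tends to zero, so it has a maximizer $c$. Put

$$t_\lambda(u)=\ln\frac{\lambda e^{\lambda u}+c}{\rho+c}.$$

The first-order condition says that $\int e^{-t_\lambda}\le1$, with equality if $c>0$. It follows that $\int\lambda e^{\lambda u}e^{-t_\lambda}=\rho$. Thus $t_\lambda$ satisfies (18) and attains equality in (19).

The derivative in $\lambda$ of the defining integrand lies in $(0,1+1/\lambda]$ for all $c$. So $B_\rho$ is continuous, and strictly increasing beyond $\ln(1+\rho)$.

For $\lambda\ge\sqrt\rho$, the function $t(u)=\ln(\lambda e^{\lambda u}/\rho)$ satisfies (18), and its integral is the value at $c=0$. Hence $B_\rho(\lambda)=\lambda/2+\ln(\lambda/\rho)$ in this range. This gives the formula in (7) and shows that $\lambda_\rho(b)\sim2b$ as $b\to\infty$.

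**Theorem 3(a).** Let $\tau$ have the distribution function

$$F(t)=\frac1k\,\mathbb E\sum_jp_j\mathbf 1\{p_j\le pe^t\},$$

with quantile function $t(u)$. Then $\mathbb Ee^{-\tau}\le1$ and $\Phi(pe^t)=k\,\mathbb E[(L-\tau)\mathbf 1\{\tau\le t\}]$. Since $(1-p_j)\ln\frac{1-p_j}{1-p}\ge p-p_j$ and $\mathbb Ep_j=p$,

$$k\,\mathbb E\tau\le\sum_jI(x_j;\mathbf w)\le I(\mathbf x;\mathbf w)\le kb .$$

Thus $\mathbb E\tau_+\le b+1=o(L)$. Fix $\delta\in(0,1/3)$. By Markov's inequality $\mathbb P(\tau>\delta L)\to0$, so $\Phi(pe^t)\ge kL(F(t)-2\delta)$ for all $t$ and large $n$.

By (2), Theorem 2(a) applies. Put $a=3\delta$ and $\lambda_1=2kL/((1+\gamma)m)$. The substitution $\xi=pe^t$ and Fubini's theorem give

$$K^2\rho\ge\int_{\mathbb R}\big(e^{\lambda_1(F(t)-a)_+}-1\big)e^{-t}dt=\int_a^1\lambda_1e^{\lambda_1(u-a)}e^{-t(u)}du .$$

Set $\tilde t(v)=t(a+(1-a)v)$, so that $\tilde t\ge t$. Then $\tilde t$ satisfies (18) with $\lambda=(1-a)\lambda_1$ and with $K^2\rho$ in place of $\rho$. Jensen's inequality gives $-\int_0^at\le a\ln(1/a)$, and hence $\int_0^1\tilde t\le(b+a\ln(1/a))/(1-a)$. By (19),

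$$(1-a)\lambda_1\le\lambda_{K^2\rho}\Big(\frac{b+a\ln(1/a)}{1-a}\Big).$$

The function $\lambda_{K^2\rho}$ is continuous, positive and asymptotically linear. So, as $a\to0$, the right side is $(1+o(1))\lambda_{K^2\rho}(b)$, uniformly in $b\ge0$. Let $\delta,\gamma\to0$. ∎

**Theorem 3(b).** Fix $\gamma\in(0,1)$ and put $\lambda=(1-\gamma)\lambda_\rho(b)$. If $\lambda\le\ln(1+\rho)$, Remark 1 applies without any SI. Otherwise, the properties of $B_\rho$ give $B_\rho(\lambda)\le b-c_1$, where $c_1>0$ depends only on $\gamma$ and $\rho$.

Let $\nu$ be the law of $t_\lambda(u)$ for $u$ uniform on $(0,1)$. Its support is bounded below by a constant and above by $O(\lambda)=o(L)$. Generate the $w_j$ independently given $\mathbf x$, as follows:

- If $x_j\neq0$, draw $w_j$ from $\nu$.
- If $x_j=0$, draw $w_j$ from $(e^{-t}-p)\,\nu(dt)/(1-p)$, and put the remaining mass at $-\infty$.

By (18) this is a valid law, and Bayes' rule gives $p_j=pe^{w_j}$. We have $(1-p_j)\ln\frac{1-p_j}{1-p}\le(p-p_j)+\frac{(p-p_j)^2}{1-p}$, and $p_j=o(1)$ uniformly. Therefore

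$$I(\mathbf x;\mathbf w)\le kB_\rho(\lambda)+o(k)\le kb .$$

Let $F$ be the distribution function of $\nu$. For each $\delta>0$ and large $n$, $\Phi(pe^t)\le kLF(t)+\delta kL$. With $m=2kL/\lambda$, the integral in (6) is thus at most

$$\frac1p\int_0^1\lambda e^{\lambda u}e^{-t_\lambda(u)}du=\frac\rho p .$$

So Theorem 2(b) applies. Since $\lambda=o(L)$, we have $k=o(m)$. Let $\gamma\to0$ slowly. ∎

**Theorem 3(c).** Condition on $\mathbf A$ and orthonormalize its rows. As $\mathbf w-\mathbf x-\mathbf y$ is a Markov chain and the entries of $\mathbf x$ are independent,

$$I(S;\mathbf y\mid\mathbf w)\le I(\mathbf x;\mathbf y)\le\frac m2\ln(1+K^2\rho).$$

Since $H(S\mid\mathbf w)\ge kL-kb$, the claim follows from (8). ∎

## 4. NUMERICAL EXAMPLES

The numbers below are evaluations of the asymptotic formulas, not simulations. The entries of $\mathbf x$ are i.i.d. and $K=1$.

**Support estimates.** Let the SI be memoryless. Suppose that it flags each coordinate with probability $\theta$ and misses each nonzero entry with probability $\kappa$, where $\kappa>0$ and $0<\theta<1-\kappa$ are fixed. As $n\to\infty$ and then $\delta\to0$, (6) gives the threshold $2kL/\lambda$, where

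$$(1-\theta)\,\frac{e^{\lambda\kappa}-1}\kappa+\theta\,\frac{e^\lambda-e^{\lambda\kappa}}{1-\kappa}=\rho .$$

Give unflagged and flagged coordinates weights proportional to the first and second fraction, respectively. By convexity, $d(T)/\sigma^2\ge e^{\lambda|T|/k}-1-o(1)$ for all $T\subseteq S$, with probability $1-o(1)$. The mean deficit at $m=2kL/\lambda$ is therefore $o(kL)$.

The regularization (4) keeps two levels and preserves their limiting ratio. Thus, in this model, the two-level design of [1] is first-order optimal among all matrices, with

$$\varepsilon\to\varepsilon^\star=\frac{(1-\kappa)(e^{\lambda\kappa}-1)}{\kappa\,(e^\lambda-e^{\lambda\kappa})}.$$

**Table 1.** Thresholds $m/(kL)$ for $\rho=10$ and $\kappa=0.1$.

| $\theta$ | SI at the decoder only | SI at both ends | $\varepsilon^\star$ |
|---|---|---|---|
| 0.5 | 0.834 | 0.715 | 0.193 |
| 0.1 | 0.834 | 0.506 | 0.086 |
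| 0.01 | 0.834 | 0.363 | 0.027 |

**Optimal side information.** At $\rho=1$, the threshold is $2.89\,kL$ if the encoder has no SI. By (7), it falls to $1.46\,kL$, $0.317\,kL$ and $0.061\,kL$ for $b=1$, $5$ and $20$. One well-chosen nat per nonzero entry roughly halves the number of measurements.

## 5. CONCLUSIONS

For approximate support recovery under noise folding, with $C=o(k\ln(n/k))$, all that an encoder needs to do with side information is rescale the columns of a Gaussian matrix. No other design does better to first order, apart from $O(k)$ rows. For entries of unit modulus, we obtained the threshold under memoryless side information, and the exact first-order value of any information budget $o(k\ln(n/k))$ for i.i.d. signals.

The results are asymptotic, and the decoder (5) is an exhaustive search. They do not give the performance of $\ell_1$-$\ell_1$ minimization. We leave open whether efficient decoders reach these thresholds, and which designs are optimal when the side information creates dependence of order $k\ln(n/k)$.

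## 6. REFERENCES

[1] P. Song, J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "The use of side information in compressive sensing: Measurement design and signal reconstruction."

[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250, 2014.

[3] J. Scarlett, J. Evans, and S. Dey, "Compressed sensing with prior information: Information-theoretic limits and practical decoders," *IEEE Trans. Signal Process.*, vol. 61, no. 2, pp. 427–439, 2013.

[4] F. Renna et al., "Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information," arXiv:1412.0614, 2014.

[5] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," arXiv:1104.3833, 2011.

[6] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

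[7] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440, 2015.

[8] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inform. Theory*, vol. 44, no. 7, 1998.

[9] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inform. Theory*, vol. 60, no. 2, 2014.

[10] P. Indyk, E. Price, and D. P. Woodruff, "On the power of adaptivity in sparse recovery," in *Proc. FOCS*, 2011; arXiv:1110.3850.

[11] E. Price and D. P. Woodruff, "Lower bounds for adaptive sparse recovery," in *Proc. SODA*, 2013; arXiv:1205.3518.

[12] A. Kamath and E. Price, "Adaptive sparse recovery with limited adaptivity," in *Proc. SODA*, 2019.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, no. 4, pp. 1261–1282, 2005.

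[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.

[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[16] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inform. Theory*, vol. 68, no. 11, 2022.
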